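# Robust matrix completion at the noise level without a spikiness condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study matrix completion with a nuclear norm penalty and a convex Lipschitz loss, such as the Huber, absolute or check loss. The entries of the estimator are not constrained. For an incoherent $p\times q$ matrix of rank $r$, with $p\ge q$, we prove that the root mean squared error from $n$ observations is at most of order $\sigma\sqrt r(\sqrt{p/n}+\varepsilon)$. Here $\sigma$ is the scale of the noise and $\varepsilon$ is the contaminated fraction of each row and column. The bound has no logarithmic factor and does not involve the magnitude, the condition number or the smallest singular value of the matrix. The noise needs no moments, and the sampling probabilities may be unequal and unknown. Both terms of the bound are minimax optimal. For coherence $\mu$, the required sample size is of order $\mu^2r^2p\log^2p$. We show that, under sparse sampling, the Huber and absolute loss estimators can fail for every tuning parameter below the order $\mu^2r^2p$.

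**Keywords** Huber loss · Quantile loss · Matrix completion · Incoherence · Contamination · Minimax rate

## 1 Introduction

Large data matrices are often both incomplete and unreliable. Most entries are missing, and the recorded ones carry heavy-tailed errors or outright mistakes. A standard remedy is to minimize a robust loss plus a nuclear norm penalty. One would like the error of this convex estimator to be governed by the typical size of the noise, whatever the size of the signal or of the outliers.

Jing, Fang and Tang (2023, Theorem 1) state a bound of this kind for the Huber loss with parameter $\eta$ and symmetric noise. Their root mean squared error is of order $\eta\sqrt{rp\log(p+q)\log(q+1)/n}$. It rests on a spikiness condition imposed on a whole cone of possible errors, and their sample size depends on the constant $L$ in that condition. Appendix 1 shows that $L\ge\sqrt{rp}$ always, so their argument needs $n$ to be at least of order $r^2p^2$. It therefore does not reach the sparse regime $n\ll pq$.

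Other analyses constrain the entries of the estimator by a known bound on the entries of the truth. Elsener and van de Geer (2018) treat the Huber and absolute losses in this way, Alquier et al. (2019) general Lipschitz losses, Klopp et al. (2017) sparse corruptions, and Yu et al. (2024) noise with two moments. See d'Orsi et al. (2021) for fully observed matrices. Liu and Weng (2024) remove the logarithm from several bounds of this type. All these error bounds grow with the entrywise bound, and they do not vanish with the noise.

Bounds proportional to the noise use incoherence. Wong and Lee (2017) obtain one for the Huber loss, at the cost of a polynomial factor in the dimension. The closest work to ours is Chen et al. (2021), which builds on Chen et al. (2020) and studies a program equivalent to the Huber estimator. It reaches the optimal rate when the condition number $\kappa$ is bounded, and uses $\kappa^4\mu^2r^2p\,\mathrm{polylog}(p)$ uniformly sampled entries. It assumes sub-Gaussian noise, a vanishing fraction of outliers with random signs, and a lower bound on the smallest singular value. Wang and Fan (2022) allow noise with two moments for a nonconvex Huber method. They need $\kappa^6\mu^2r^4p\log^2p$ entries and a similar lower bound on the signal.

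This paper makes two contributions. First, we prove the minimax rate for the unconstrained convex estimator under incoherence, with no condition on the singular values. In the setting of Jing et al. (2023), this replaces the spikiness condition and removes both logarithms from the error. The same theorem covers non-differentiable losses, entry-dependent noise without moments, unequal sampling probabilities and one-sided contamination. Second, we show that the quadratic dependence of our sample size on $\mu r$ is necessary for this estimator. In noiseless completion, by contrast, order $\mu rp\log p$ entries suffice (Hariri, 2026; Yan et al., 2026).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 gives the main lemmas. The proofs are in the appendices.

We write $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, nuclear, Frobenius and entrywise maximum norms, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. For vectors, $\|\cdot\|$ is the Euclidean norm. The matrix $A_B$ agrees with $A$ on a set $B$ of entries and is zero elsewhere. Likewise, $A_{I\cdot}$ keeps the rows in $I$.

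## 2 Methodology

### 2.1 Matrix completion

Let $M^*\in\mathbb R^{p\times q}$ with $p\ge q\ge2$. We observe the locations $(i_t,j_t)$ and the values
$$X_t=M^*_{i_tj_t}+\xi_t,\qquad t=1,\dots,n,$$
where the triples $(i_t,j_t,\xi_t)$ are i.i.d. Location $(i,j)$ has probability $\pi_{ij}/(pq)$, so uniform sampling means $\pi_{ij}=1$. Given this location, $\xi_t$ has law
$$(1-\varepsilon_{ij})F_{ij}+\varepsilon_{ij}G_{ij}.$$
Here $F_{ij}$ is the law of the regular noise. The law $G_{ij}$ is arbitrary and may depend on $M^*$. Constant $\varepsilon_{ij}$ gives Huber's contamination model, and $\varepsilon_{ij}\in\{0,1\}$ gives a fixed set of corrupted entries.

For a convex 1-Lipschitz loss $\ell:\mathbb R\to[0,\infty)$ and $\gamma>0$, the estimator is any
$$\hat M\in\operatorname*{argmin}_{M\in\mathbb R^{p\times q}}\Big\{\frac1n\sum_{t=1}^n\ell(X_t-M_{i_tj_t})+\frac{\gamma}{\sqrt{pq}}\|M\|_*\Big\}.\tag{1}$$
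We write $\hat\Delta=\hat M-M^*$.

### 2.2 Robust loss functions

The normalized Huber loss equals $x^2/(2\eta)$ for $|x|\le\eta$ and $|x|-\eta/2$ otherwise. With it, (1) is the estimator in Theorem 1 of Jing et al. (2023), up to the scaling of $\gamma$. The absolute loss $|x|$ and the check loss $x(c-1_{\{x<0\}})$, $0<c<1$, give median and quantile completion.

The Frank–Wolfe algorithm of Jing et al. (2023) is designed for the *constrained form* of (1), which minimizes the loss over a nuclear norm ball. If the radius is $\|\hat M\|_*$, every solution of the constrained form also solves (1).

## 3 Theory

### 3.1 Statistical properties

The first assumption is the incoherence condition of Candès and Recht (2009).

**Assumption 1** $M^*$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$, with $\|U^\top e_i\|^2\le\mu r/p$ and $\|V^\top e_j\|^2\le\mu r/q$ for all $i,j$.

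**Assumption 2** For some $K\ge1$, we have $K^{-1}\le\pi_{ij}\le K$. Every row average and every column average of $(\varepsilon_{ij})$ is at most $\varepsilon$.

Define
$$\varphi_{ij}(x)=\int\{\ell(z-x)-\ell(z)\}\,dF_{ij}(z),\qquad h_\sigma(x)=\min(x^2/\sigma,|x|).$$

**Assumption 3** For some $\sigma>0$ and $\alpha\in(0,1]$, we have $\alpha h_\sigma\le\pi_{ij}\varphi_{ij}\le Kh_\sigma$ for all $i,j$.

Assumption 3 says that the risk is minimized at zero and has curvature of order $1/\sigma$ there. It does not restrict the decay of the tails. For example, it holds for Gaussian or Cauchy noise of scale $\sigma$ with the absolute loss, or with the Huber loss at $\eta=\sigma$. See Appendix 1.

**Theorem 1** *Suppose that Assumptions 1–3 hold. There is a constant $C_0\ge4$, depending only on $K$, with the following property. If*
$$n\ge\frac{C_0^4}{\alpha^2}\,p\Big\{\mu r\log(p+q)+\frac r\alpha\Big\}^2,\qquad C_0\Big(\sqrt{\frac pn}+\varepsilon\Big)\le\gamma\le\frac{\alpha}{C_0\mu r},\tag{2}$$
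*then, with probability at least $1-(p+q)^{-2}$, every solution of (1) satisfies*
$$\frac{\|\hat\Delta\|_F}{\sqrt{pq}}\le\frac{3\sigma\gamma\sqrt r}{\alpha},\qquad\frac{\|\hat\Delta\|_*}{\sqrt{pq}}\le\frac{9\sigma\gamma r}{\alpha},\qquad\operatorname{rank}(\hat M)\le\frac{20Kr}{\alpha}.$$

The range for $\gamma$ is nonempty when $\varepsilon\le\alpha/(4C_0^2\mu r)$. Its left endpoint gives
$$\frac{\|\hat M-M^*\|_F}{\sqrt{pq}}\le\frac{3C_0\sigma}{\alpha}\Big(\sqrt{\frac{rp}{n}}+\varepsilon\sqrt r\Big).\tag{3}$$
For the absolute and check losses, this tuning needs no knowledge of $\sigma$, $r$ or $\mu$.

Jing et al. (2023) take uniform sampling, $\varepsilon=0$, and symmetric noise whose distribution function satisfies
$$F(x+\eta)-F(x-\eta)\ge c_1^{-2}\quad\text{for }|x|\le\eta.\tag{4}$$
Assumption 3 then holds with $\sigma=\eta$, $K=1$ and $\alpha=1/(2c_1^2)$. The right side of (3) becomes $6C_0c_1^2\eta\sqrt{rp/n}$. This improves their bound by a factor of order $\sqrt{\log(p+q)\log(q+1)}$.

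The first step of the proof bounds the mean absolute error under weaker conditions. Define the joint coherence $\mu_1\in[1,\mu^2r]$ by $\mu_1r=pq\|UV^\top\|_{\max}^2$.

**Proposition 1** *Suppose that Assumptions 1–3 hold, that $\varepsilon\le\alpha/(C_0\mu r)$, and that*
$$n\ge C_0^2\,p\log(p+q)\Big\{\frac{\mu r}{\alpha^2}+\log(p+q)\Big\},\qquad C_0\Big(\sqrt{\frac pn}+\varepsilon\Big)\le\gamma\le\frac{\alpha}{4\sqrt{\mu_1r}}.$$
*With probability at least $1-(p+q)^{-2}$, every solution of (1) satisfies $(pq)^{-1}\sum_{i,j}|\hat\Delta_{ij}|\le3\sigma\gamma\sqrt r/\alpha$.*

These conditions follow from (2). When $\mu_1$ is bounded, they allow a sample size linear in $r$.

### 3.2 Optimality

For fixed $\alpha$ and $K$, neither the rate (3) nor the tolerated contamination can be improved by more than a constant factor.

**Theorem 2** *Let sampling be uniform, $F_{ij}=N(0,\sigma^2)$ and $1\le r\le q$.*

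*(a) Let $\varepsilon\le1/r$. There is an absolute constant $c>0$ such that, for every estimator $\tilde M$, some model satisfying Assumptions 1 and 2 with $\mu=3$ has*
$$\mathbb P\Big\{\frac{\|\tilde M-M^*\|_F}{\sqrt{pq}}\ge c\sigma\Big(\sqrt{\frac{rp}n}+\varepsilon\sqrt r\Big)\Big\}\ge\frac17.$$

*(b) If $2\le\mu\le q/r$ and $\varepsilon\ge2/(\mu r)$, no estimator has a finite error bound that holds with probability above $1/2$ in all models satisfying Assumptions 1 and 2.*

The next result concerns the sample size.

**Theorem 3** *Fix $\eta>0$, and let $\ell$ be the Huber loss with parameter $\eta$ or the absolute loss. Let sampling be uniform, $\varepsilon=0$, $2\le\mu\le q/r$, and*
$$n\le10^{-6}\min(\mu^2r^2p,\ pq).$$
*For every $D>0$, there are a matrix $M^*$ and an i.i.d. symmetric noise satisfying Assumptions 1–3 with $(\sigma,\alpha,K)=(\eta,1/8,1)$ for which the following holds with probability at least $1/3$. Every solution of (1), for every $\gamma$, has $\|\hat M-M^*\|_F>D$. So does every solution of the constrained form, for every radius.*

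Thus, for fixed $\alpha$ and sparse sampling, the sample size in (2) is necessary for these estimators up to the factor $\log^2(p+q)$, even with data-driven tuning. For fully observed matrices, Chen (2015) found a related obstruction for all polynomial-time methods, conditional on the planted clique conjecture.

We do not close this logarithmic gap, and we do not claim optimal dependence on $\alpha$. Our contamination cannot adapt to the realized noise. We give no entrywise bounds like those of Chen et al. (2021). Finally, Assumption 3 centers the noise through the loss, while Wang and Fan (2022) center it through the mean, so neither noise class contains the other.

## 4 Intermediate theoretical results

Replacing $\ell(x)$ by $\ell(\sigma x)/\sigma$ and dividing the data by $\sigma$, we may assume $\sigma=1$. Put $d=\max(p,q)$. The arguments below do not use $p\ge q$, so they also apply to the transposed data. Set
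$$m=\frac n{pq},\quad u=4\log(p+q),\quad\lambda_0=\sqrt{md},\quad\lambda=\frac{\gamma n}{\sqrt{pq}},\quad\Lambda=\frac{\lambda^2r}{\alpha m},\quad\rho_0=\frac{\lambda\sqrt r}{\alpha m}=\frac{\gamma\sqrt{pqr}}\alpha.$$
The letter $C$ denotes constants that depend only on $K$, and not on $C_0$. We assume the conditions of Proposition 1, with $C_0$ large. They give
$$u\le\lambda_0\le\lambda/C_0,\qquad du\le\lambda_0\sqrt{pq},\qquad\varepsilon n\le\lambda\sqrt{pq}/C_0,\qquad\rho_0\le\sqrt{pq}/4.\tag{5}$$

Let $J_t=e_{i_t}e_{j_t}^\top$ and $f_t(\Delta)=\ell(\xi_t-\Delta_{i_tj_t})-\ell(\xi_t)$. Then $\hat\Delta$ minimizes
$$\Phi(\Delta)=\mathcal L(\Delta)+\lambda(\|M^*+\Delta\|_*-\|M^*\|_*),\qquad\mathcal L=\sum_tf_t.$$
For each minimizer, the optimality condition provides $\hat\psi_t\in\partial\ell(\xi_t-\hat\Delta_{i_tj_t})$ and $Z\in\partial\|\hat M\|_*$ with
$$\sum_t\hat\psi_tJ_t=\lambda Z.\tag{6}$$
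In particular, $-\lambda Z\in\partial\mathcal L(\hat\Delta)$, $\|Z\|\le1$ and $\langle Z,\hat M\rangle=\|\hat M\|_*$.

### 4.1 Row-wise decomposability of the nuclear norm

Let $P_U=UU^\top$ and $P_V=VV^\top$, with complementary projections $P_U^\perp$ and $P_V^\perp$. Write $\Delta_\perp=P_U^\perp\Delta P_V^\perp$ and $\mathcal P\Delta=\Delta-\Delta_\perp$. If $M^*+\Delta$ has compact singular value decomposition $\tilde U\tilde\Sigma\tilde V^\top$, put
$$Y_1=\tilde U\tilde\Sigma^{1/2},\quad Y_2=\tilde V\tilde\Sigma^{1/2},\quad a_i(\Delta)=\|e_i^\top P_U^\perp Y_1\|^2,\quad a_j'(\Delta)=\|e_j^\top P_V^\perp Y_2\|^2.$$
The functions $a_i$ and $a_j'$ are continuous, and $\Delta_\perp=(P_U^\perp Y_1)(P_V^\perp Y_2)^\top$.

**Lemma 1** *For every minimizer, $\sum_ia_i(\hat\Delta)\le\sqrt d\|\hat\Delta\|_F$. Moreover, there is $w\in\mathbb R^p$ with $\|w\|\le2\|\hat\Delta\|_F$ such that*
$$\sum_jZ_{ij}\hat\Delta_{ij}\ge a_i(\hat\Delta)-\sqrt{\mu r/p}\;w_i\quad\text{for all }i.$$

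### 4.2 Results for matrix completion

A Lipschitz loss grows only linearly in large errors. We therefore first measure the error by
$$H(\Delta)=\sum_{i,j}h_1(\Delta_{ij}),\qquad\mathcal N(\Delta)=\alpha mH(\Delta)+\lambda\|\Delta_\perp\|_*.$$
Let $\bar{\mathcal L}(\Delta)=m\sum_{i,j}\pi_{ij}\varphi_{ij}(\Delta_{ij})$. Assumption 3 gives $\alpha mH\le\bar{\mathcal L}\le KmH$.

**Lemma 2** *Fix $\varrho\ge\Lambda$. With probability at least $1-e^{-u}$, we have $|\mathcal L(\Delta)-\bar{\mathcal L}(\Delta)|\le\varrho/100$ whenever $\mathcal N(\Delta)\le\varrho$.*

**Lemma 3** *With probability at least $1-2e^{-u}$, every minimizer has $\mathcal N(\hat\Delta)\le4\Lambda$, and hence $H(\hat\Delta)\le4\rho_0^2$. On the same event, every $Z$ in (6) has at most $20Kr/\alpha$ singular values above $1/2$.*

These lemmas use contraction and convexity, as do Elsener and van de Geer (2018) and Alquier et al. (2019). Here incoherence takes the place of their entrywise constraint.

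Lemma 3 still permits large errors on a few rows or columns. To exclude them, we bound the empirical process on blocks of the matrix. Let $\theta\in\{1,1/2,1/4,\dots\}$ with $\theta p\ge1$. A *$\theta$-block* is a set $B=I\times J^c$, where $\theta p/4\le|I|\le\theta p$ and $|J|\le\theta q/2$.

Let $N_B$ be the number of observations in $B$, and put $m_B=N_B/\sum_B\pi_{ij}$. Let $\mathcal F_B$ be the $\sigma$-field that records which observations fall in $B$, together with all observations outside $B$. Define
$$D_B(\Delta)=\mathcal L(\Delta_B)-\mathbb E\{\mathcal L(\Delta_B)\mid\mathcal F_B\}$$
for fixed $\Delta$. With $r_1=\min(20Kr/\alpha,d)$, let
$$\Psi_B(\Delta)=\lambda_0\sqrt{\theta(r_1+u)}\,\|\Delta_{I\cdot}\|_F+\lambda_0\sqrt{\theta\mu r}\max(\|\Delta\|_F,\rho_0)+\lambda_0\sum_{i\in I}a_i(\Delta)+\theta du\|\Delta_B\|_{\max}.$$

**Lemma 4** *On the event of Lemma 3, outside a further event of probability at most $e^{-u}$,*
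$$m/2\le m_B\le2m\qquad\text{and}\qquad|D_B(\hat\Delta)|\le C\Psi_B(\hat\Delta)$$
*for every $\theta$, every $\theta$-block $B$ and every minimizer.*

This is the main step. We replace the loss on $B$ by its conditional mean, so that the near-minimizers of the new objective do not depend on the data in $B$. They also nearly minimize $\Phi$, which forces their right factors to lie close to the leading singular space of $Z$. That space has small dimension by Lemma 3. The argument combines the leave-out idea used by Chen et al. (2020) with localization on sets of near-minimizers, as in Koltchinskii (2006). It needs neither a smooth loss nor a spectral gap.

## Appendix 1: More on the assumptions

Take uniform sampling. Each $\varphi=\varphi_{ij}$ is convex and 1-Lipschitz, with $\varphi(0)=0$. It therefore suffices to check Assumption 3 on $[-\sigma,\sigma]$.

For the Huber loss and symmetric $F$, we have $\varphi'(0)=0$ and $\varphi''(x)=\{F(x+\eta)-F(x-\eta)\}/\eta$ almost everywhere. So (4) gives Assumption 3 with $\sigma=\eta$, $K=1$ and $\alpha=1/(2c_1^2)$.

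For the check loss, suppose that $F(0)=c$ and that $F$ has a density between $2\alpha/\sigma$ and $2K/\sigma$ on $[-\sigma,\sigma]$. Then $\varphi'=F-c$ there, and Assumption 3 follows. The absolute loss is twice the check loss with $c=1/2$. Unequal sampling changes the constants by at most the factor in Assumption 2.

The spikiness condition of Jing et al. (2023, Assumption 3) requires $\|\Delta\|_{\max}\le L\|\Delta\|_F/\sqrt{pq}$ on a cone that contains every $\Delta$ with $\Delta_\perp=0$. Choose $j$ with $\|V^\top e_j\|^2\ge r/q$, and take $\Delta=e_1e_j^\top P_V$. Then $\|\Delta\|_{\max}/\|\Delta\|_F\ge\sqrt{r/q}$, so $L\ge\sqrt{rp}$. The last step of their proof needs $L$ times their error bound to be below $\eta$. This forces $n$ to be at least of order $L^2rp\ge r^2p^2$.

## Appendix 2: Proofs of the upper bounds

We use three published tools. Throughout, $R=\sum_t\epsilon_tJ_t$, where the $\epsilon_t$ are independent random signs.

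**(T1)** (Bousquet, 2002.) Let $S$ be the supremum, over a separable class, of the absolute centered sum of $N$ i.i.d. terms $f$. If $|f|\le b$ and $N\mathbb Ef^2\le v^2$, then $\mathbb P\{S>2\mathbb ES+C(v\sqrt x+bx)\}\le e^{-x}$ for $x>0$.

**(T2)** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) For i.i.d. observations, a fixed bounded set $\mathcal A$ and $a\ge1$,
$$\Big\|\sup_{\Delta\in\mathcal A}\Big|\sum_t\{f_t(\Delta)-\mathbb Ef_t(\Delta)\}\Big|\Big\|_{L^a}\le4\Big\|\sup_{\Delta\in\mathcal A}|\langle R,\Delta\rangle|\Big\|_{L^a}.$$

**(T3)** (Seginer, 2000, Theorem 1.1.) For a matrix with i.i.d. centered entries, the expected operator norm is at most an absolute constant times the sum of the expected largest row norm and the expected largest column norm.

**Lemma 5** *(a) Suppose that $R$ is formed from $N$ i.i.d. locations, and that each entry is sampled at most $2Km$ times in expectation. Then $\mathbb E\|R\|\le C\lambda_0$.*

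*(b) Let $W=\sum_{t\le n}\zeta_tJ_t$, where the pairs $(\zeta_t,J_t)$ are i.i.d., the locations follow Section 2.1, and $|\zeta_t|\le1$. Then $(\mathbb E\|W-\mathbb EW\|^u)^{1/u}\le C\lambda_0$.*

**Proof** (a) By Jensen's inequality, adding independent centered terms cannot decrease $\mathbb E\|R\|$. A Poisson variable with mean $4N$ is at least $N$ with probability at least $1/2$. So, at the cost of a factor 2, we may replace $N$ by such a variable.

The entry counts are now independent Poisson variables. Add independent signed terms until all of them have mean $8Km$. The resulting matrix has i.i.d. symmetric entries. It is formed from $N'$ uniform locations, where $\mathbb EN'=8Kn$.

Given $N'$, each row or column norm is a supremum as in (T1), with $b=1$, $v^2=N'/(pq)$ and mean at most $v\sqrt d$. By a union bound, the largest of these norms has expectation at most $C(\sqrt{md}+\sqrt{mu}+u)\le C\lambda_0$. Now apply (T3).

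(b) Symmetrization, contraction and (a) give $\mathbb E\|W-\mathbb EW\|\le C\lambda_0$. Apply (T1) with $b=1$ and $v^2=Km$, and integrate the tail. ∎

**Proof of Lemma 1** Let $A=\hat\Delta Z^\top$. Since $\hat MZ^\top=Y_1Y_1^\top$ and $P_U^\perp M^*=0$, we have $(P_U^\perp AP_U^\perp)_{ii}=a_i(\hat\Delta)$. Taking the trace gives the first claim. For the second, write
$$A=P_U^\perp AP_U^\perp+P_UA+P_U^\perp AP_U,$$
and take $w_i=\|Ae_i\|+\|e_i^\top P_U^\perp A\|$. Then $\|w\|\le2\|A\|_F\le2\|\hat\Delta\|_F$, and Assumption 1 gives the bound on $A_{ii}$. ∎

**Proof of Lemma 2** Splitting the entries of $\Delta$ at absolute value 1 gives, for any matrix $A$,
$$|\langle A,\Delta\rangle|\le\|A\|_F\sqrt{H(\Delta)}+\|A\|_{\max}H(\Delta).\tag{7}$$
Suppose that $\mathcal N(\Delta)\le\varrho$. Then $\sqrt{rH(\Delta)}\le\sqrt{\Lambda\varrho}/\lambda\le\varrho/\lambda$. Write $\langle A,\Delta\rangle=\langle A,\Delta_\perp\rangle+\langle\mathcal PA,\Delta\rangle$. Using (7) and $\|\mathcal PA\|_F\le\sqrt{2r}\|A\|$, we get
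$$|\langle A,\Delta\rangle|\le\varrho\Big(\frac{3\|A\|}{\lambda}+\frac{\|\mathcal PA\|_{\max}}{\alpha m}\Big).\tag{8}$$

*Fluctuation.* Put $\nu=2\mu rd/(pq)$, so that $\|\mathcal P(e_ie_j^\top)\|_F^2\le\nu$. Each entry of $\mathcal PR$ is a sum of independent centered terms bounded by $\nu$, with total variance at most $Km\nu$. Bernstein's inequality and $(pq)^{1/u}\le e$ give
$$(\mathbb E\|\mathcal PR\|_{\max}^u)^{1/u}\le C(\sqrt{m\nu u}+\nu u)\le C\alpha m/C_0,$$
because $\nu u/m=2\mu rdu/n\le8\alpha^2/C_0^2$. Combine this with (T2), (8), Lemma 5(b) and Markov's inequality. With probability at least $1-e^{-u}$, we obtain $|\mathcal L-\mathbb E\mathcal L|\le C\varrho/C_0$ on $\{\mathcal N\le\varrho\}$.

*Bias.* Let $O_{ij}=\varepsilon_{ij}\operatorname{sign}(\Delta_{ij})$. Then $|\mathbb E\mathcal L(\Delta)-\bar{\mathcal L}(\Delta)|\le2Km\langle O,\Delta\rangle$. The absolute row and column sums of $O$ are at most $\varepsilon q$ and $\varepsilon p$, so $\|O\|\le\varepsilon\sqrt{pq}$. By Assumption 1, each of $P_UO$, $OP_V$ and $P_UOP_V$ has entries bounded by $\varepsilon\mu r$. Hence (8) bounds the bias by
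$$6K\varrho(\varepsilon/\gamma+\varepsilon\mu r/\alpha)\le12K\varrho/C_0.$$
Taking $C_0$ large completes the proof. ∎

**Proof of Lemma 3** The subgradient inequality at $M^*$ gives
$$\|M^*+\Delta\|_*-\|M^*\|_*\ge\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*.$$
The upper bound on $\gamma$ says that $\lambda\|UV^\top\|_{\max}\le\alpha m/4$. By (7) and Lemma 2 with $\varrho=4\Lambda$,
$$\Phi\ge\tfrac34\mathcal N-\sqrt{\Lambda\mathcal N}-\Lambda/25\qquad\text{on }\{\mathcal N\le4\Lambda\}.$$
The right side is positive when $\mathcal N=4\Lambda$. By convexity, $\Phi\le0$ on the segment from $0$ to $\hat\Delta$. So $\mathcal N(\hat\Delta)<4\Lambda$. The display then also gives $\Phi(\hat\Delta)\ge-\Lambda$.

Now let $k=\lceil20Kr/\alpha\rceil$ and $s=\lambda/(4Km)$, so that $s\lambda k\ge5\Lambda$. Apply Lemma 2 again, with $\varrho=2s\lambda k$. Suppose that $Z$ has $k$ singular values above $1/2$. Let $T$ be the sum of the outer products of the corresponding pairs of singular vectors. Then $H(sT)\le s^2k$ and $\mathcal N(-sT)\le\varrho$, so
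$$\mathcal L(-sT)\le Kms^2k+\varrho/100=0.27\,s\lambda k.$$
On the other hand, (6) gives
$$\mathcal L(-sT)\ge\mathcal L(\hat\Delta)+\lambda\langle Z,\hat\Delta\rangle+s\lambda\langle Z,T\rangle\ge\Phi(\hat\Delta)+s\lambda k/2\ge0.3\,s\lambda k.$$
This is a contradiction. ∎

**Proof of Proposition 1** By (7), Lemma 3 and (5), we have $\sum_{i,j}|\hat\Delta_{ij}|\le2\sqrt{pq}\rho_0+4\rho_0^2\le3\sqrt{pq}\rho_0$. ∎

**Proof of Lemma 4**

*Step 1: sets that do not depend on the data in $B$.* Fix a $\theta$-block $B$. Since $\mathbb EN_B\ge n\theta/(8K)$, Chernoff's bound gives $m/2\le m_B\le2m$ outside an event of probability $2e^{-2\theta du}$.

The function $\Phi_B=\Phi-D_B$ is $\mathcal F_B$-measurable. For integers $g,g'\ge0$, put $v_g=2^g\lambda_0\sqrt{\theta\mu r}\rho_0$ and
$$\mathcal C_g=\{\Delta:\Psi_B(\Delta)\le v_g\},\qquad\mathcal K_{g,g'}=\Big\{\Delta\in\mathcal C_g:\Phi_B(\Delta)\le\min_{\mathcal C_g}\Phi_B+2^{g'}v_g\Big\}.$$
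These sets are nonempty, compact and determined by $\mathcal F_B$.

For a fixed set $\mathcal A$, let $\mathfrak R(\mathcal A)=\mathbb E'\sup_{\Delta\in\mathcal A}|\langle R',\Delta\rangle|$. Here $R'$ is formed from $N_B$ fresh signs and fresh locations, drawn from the sampling law conditioned on $B$. The expectation $\mathbb E'$ is over $R'$ only.

Given $\mathcal F_B$, the observations in $B$ are i.i.d. On $\mathcal C_g$, their terms $f_t$ are bounded by $v_g/(\theta du)$. If $m_B\le2m$, their second moments sum to at most $2Km\|\Delta_B\|_F^2\le2Kv_g^2/(\theta du)$. Apply (T1) and (T2) conditionally, with $x=2\theta du+g+g'$. Outside an event of total probability $5e^{-2\theta du}$, the bounds on $m_B$ hold and
$$\sup_{\mathcal K_{g,g'}}|D_B|\le8\mathfrak R(\mathcal K_{g,g'})+Cv_g\{1+(g+g')/u\}\quad\text{for all }g,g'.\tag{9}$$

There are at most $(p+q)^{2\theta d}=e^{\theta du/2}$ blocks for each $\theta$. Since $\theta d\ge1$, the total failure probability is at most $5\sum_{j\ge1}e^{-3ju/2}\le e^{-u}$. Fix an outcome in the event of Lemma 3 for which these bounds hold for all blocks. The rest of the proof is deterministic.

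*Step 2: choice of $g$ and $g'$.* Take the least $g$ with $\hat\Delta\in\mathcal C_g$, and write $v=v_g$. Then $v\le2\Psi_B(\hat\Delta)$. By Lemma 3 and (5),
$$\|\hat\Delta\|_F\le\sqrt{H(\hat\Delta)}+H(\hat\Delta)\le3d\rho_0.$$
Together with Lemma 1, this gives $2^g\le Cd^3$, so $g\le Cu$.

Next take the least $g'$ with $\hat\Delta\in\mathcal K:=\mathcal K_{g,g'}$, and put $\omega=\sup_{\mathcal K}|D_B|$. A minimizer of $\Phi_B$ over $\mathcal C_g$ lies in $\mathcal K$, and $\hat\Delta$ minimizes $\Phi$. Hence $\Phi_B(\hat\Delta)\le\min_{\mathcal C_g}\Phi_B+2\omega$. Minimality of $g'$ now gives
$$2^{g'}v\le v+4\omega.\tag{10}$$
Consequently, every $\Delta\in\mathcal K$ satisfies $\Phi(\Delta)-\Phi(\hat\Delta)\le2^{g'}v+2\omega\le v+6\omega$.

*Step 3: the size of $\mathcal K$.* Let $\Pi$ project onto the right singular vectors of $Z$ with singular values above $1/2$. Its rank is at most $r_1$. Take $\Delta\in\mathcal K$, with $M=M^*+\Delta=Y_1Y_2^\top$. By (6),
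$$\frac{v+6\omega}\lambda\ge\|M\|_*-\langle Z,M\rangle=\tfrac12\|Y_1-ZY_2\|_F^2+\tfrac12\big(\|Y_2\|_F^2-\|ZY_2\|_F^2\big)\ge\tfrac38\|\Pi^\perp Y_2\|_F^2.$$
Since $\Delta=P_U\Delta+P_U^\perp Y_1Y_2^\top$ and $\lambda_0\le\lambda$, it follows that
$$\lambda_0\|\Delta_{I\cdot}\Pi^\perp\|_*\le\lambda_0\sqrt{\theta\mu r}\|\Delta\|_F+\lambda_0\Big(\sum_{i\in I}a_i(\Delta)\Big)^{1/2}\|\Pi^\perp Y_2\|_F\le v+\sqrt{3v(v+6\omega)}.$$

The projection $\Pi$ does not depend on $R'$, so $\mathbb E'\|R'\Pi\|_F^2\le2Km|I|r_1\le2K\lambda_0^2\theta r_1$. Lemma 5(a) gives $\mathbb E'\|R'\|\le C\lambda_0$. Since
$$|\langle R',\Delta\rangle|\le\|R'\Pi\|_F\|\Delta_{I\cdot}\|_F+\|R'\|\,\|\Delta_{I\cdot}\Pi^\perp\|_*,$$
we conclude that $\mathfrak R(\mathcal K)\le C(v+\sqrt{v\omega})$.

*Step 4: conclusion.* By (9) and $g\le Cu$, we have $\omega\le C\{v(1+g')+\sqrt{v\omega}\}$, and hence $\omega\le Cv(1+g')$. Then (10) gives $2^{g'}\le C(1+g')$, so $g'\le C$. Therefore $|D_B(\hat\Delta)|\le\omega\le C\Psi_B(\hat\Delta)$. ∎

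**Proof of Theorem 1** Let $\psi$ be the right derivative of $\ell$, and put $W=\sum_t\psi(\xi_t)J_t$. For all $x$, we have $-x\int\psi\,dF_{ij}\le\varphi_{ij}(x)\le K^2x^2$. So $\int\psi\,dF_{ij}=0$, and $|\mathbb EW_{ij}|\le Km\varepsilon_{ij}$.

Work on the event where Lemma 3 holds, Lemma 4 holds for the data and for their transpose, and $\|W-\mathbb EW\|\le C\lambda_0$. By Lemma 5(b), it has probability at least $1-5e^{-u}\ge1-(p+q)^{-2}$. Fix a minimizer. Write $\Delta=\hat\Delta$, $a_i=a_i(\Delta)$, $a_j'=a_j'(\Delta)$ and $\rho=\max(\|\Delta\|_F,\rho_0)$.

*Step 1: sorting the rows and columns.* Put $Q=\Delta V-\frac12P_U\Delta V$ and $Q'=\Delta^\top U-\frac12P_V\Delta^\top U$. Both have Frobenius norm at most $\rho$, and
$$\Delta=QV^\top+UQ'^\top+(P_U^\perp Y_1)(P_V^\perp Y_2)^\top.\tag{11}$$
Hence $|\Delta_{ij}|\le s_i+s_j'$, where
$$s_i=\sqrt{\mu r/q}\,\|e_i^\top Q\|+\sqrt{p/q}\,a_i,\qquad s_j'=\sqrt{\mu r/p}\,\|e_j^\top Q'\|+\sqrt{q/p}\,a_j'.$$
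Relabel the rows and columns so that both sequences are nonincreasing. For $k\ge0$, let $\theta_k=2^{-k}$ and
$$I_k=\{i:\theta_kp/2<i\le\theta_kp\},\qquad B_k=I_k\times\{j>\theta_kq/2\},\qquad\tau_k=\max_{i>\theta_kp/2}s_i+\max_{j>\theta_kq/2}s_j'.$$
Define $I_k'$ and $B_k'$ in the same way, with rows and columns exchanged.

The set $I_k$ is nonempty exactly when $\theta_kp\ge1$, which happens for at most $u$ values of $k$. In that case $B_k$ is a $\theta_k$-block. The sets $B_k$ and $B_k'$ together cover all entries, and $|\Delta_{ij}|\le\tau_k$ on $B_k\cup B_k'$. Put
$$E_k=\lambda\sum_{i\in I_k}a_i+\frac{\alpha m}2H(\Delta_{B_k}),\qquad\mathcal E^2=\sum_k\frac{(E_k+E_k')^2}{\theta_k},\qquad\mathcal S^2=\sum_k\theta_k\tau_k^2,$$
where $E_k'$ is the column analogue of $E_k$. Both sums are finite. Since $x^2\le h_1(x)(1+|x|)$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\Delta\|_F^2\le4\rho_0^2+\sum_k\tau_k\{H(\Delta_{B_k})+H(\Delta_{B_k'})\}\le4\rho_0^2+\frac{2\mathcal S\mathcal E}{\alpha m}.\tag{12}$$

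*Step 2: bounding $\mathcal S$.* Let $\bar s_k$ be the mean of $s_i$ over a nonempty $I_k$. If $I_{k+1}$ is nonempty, then $\max_{i>\theta_kp/2}s_i\le\bar s_{k+1}$. Otherwise this maximum is $s_1$, which is the mean over the last nonempty set, namely $\{1\}$. The same holds for columns. Thus
$$\mathcal S^2\le8\sum_k\theta_k\bar s_k^2+8\sum_k\theta_k\bar s_k'^2,$$
with sums over the nonempty sets. Since $|I_k|\ge\theta_kp/4$,
$$\sqrt{pq\theta_k}\,\bar s_k\le4\sqrt{\mu r}\,\|Q_{I_k\cdot}\|_F+\frac{4E_k}{\lambda\sqrt{\theta_k}}.$$
The sets $I_k$ are disjoint, so
$$\lambda\sqrt{pq}\,\mathcal S\le C(\lambda\sqrt{\mu r}\,\rho+\mathcal E).\tag{13}$$

*Step 3: one block.* Fix $k$ with $I=I_k$ nonempty. Write $\theta=\theta_k$, $B=B_k$, $J=\{j\le\theta q/2\}$ and $T_k=\sum_{k'\ge k}\theta_{k'}\tau_{k'}$. By convexity of $\ell$,
$$\hat\psi_t\Delta_{i_tj_t}\le-f_t(\Delta)\le\psi(\xi_t)\Delta_{i_tj_t}.$$
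Use the first inequality on $B$ and both on $I\times J$. With (6), this gives
$$\lambda\langle Z,\Delta_{I\cdot}\rangle\le-\mathcal L(\Delta_B)+\langle W,\Delta_{I\times J}\rangle.$$
By Assumption 3,
$$\mathcal L(\Delta_B)\ge D_B(\Delta)+m_B\Big\{\alpha H(\Delta_B)-2K\sum_B\varepsilon_{ij}|\Delta_{ij}|\Big\}.$$
Put $o_i=\sum_j\varepsilon_{ij}|\Delta_{ij}|$. Lemmas 1 and 4 and the bounds on $W$ yield
$$E_k\le\lambda\sqrt{\theta\mu r}\,\|w_I\|+4Km\sqrt{\theta p}\,\|o_I\|+C\Psi_B(\Delta)+C\lambda_0\|\Delta_{I\times J}\|_*.$$

We have $\sum_Is_i\le pT_k$ and $\sum_Js_j'\le qT_k$. So both $\sum_Ia_i$ and $\sum_Ja_j'$ are at most $\sqrt{pq}\,T_k$. By (11),
$$\|\Delta_{I\times J}\|_*\le2\sqrt{\theta\mu r}\,\rho+\sqrt{pq}\,T_k.$$
By (5), we also have $\theta du\|\Delta_B\|_{\max}\le\lambda_0\sqrt{pq}\,T_k$. Therefore
$$\frac{E_k}{\sqrt\theta}\le\lambda\sqrt{\mu r}\|w_I\|+4Km\sqrt p\|o_I\|+C\lambda_0\Big\{\sqrt{r_1+u}\,\|\Delta_{I\cdot}\|_F+\sqrt{\mu r}\,\rho+\frac{\sqrt{pq}\,T_k}{\sqrt\theta}\Big\}.\tag{14}$$

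*Step 4: summing over blocks.* We have $\|s\|\le\sqrt p\,\mathcal S$ and $\|s'\|\le\sqrt q\,\mathcal S$. The matrix $(\varepsilon_{ij})$ has operator norm at most $\varepsilon\sqrt{pq}$. Hence
$$m\sqrt p\,\|o\|\le m\sqrt p\,(\varepsilon q\|s\|+\varepsilon\sqrt{pq}\|s'\|)\le2\varepsilon n\mathcal S.$$
Also, $T_k/\sqrt{\theta_k}=\sum_{k'\ge k}2^{-(k'-k)/2}\sqrt{\theta_{k'}}\tau_{k'}$. Young's convolution inequality gives $\sum_kT_k^2/\theta_k\le C\mathcal S^2$.

Take the Euclidean norm of (14) over its at most $u$ values of $k$, and do the same for columns. With (5), we obtain
$$\mathcal E\le C\Gamma\rho+\frac C{C_0}\lambda\sqrt{pq}\,\mathcal S,\qquad\text{where }\ \Gamma^2=\lambda^2\mu r+\lambda_0^2(\mu ru+r/\alpha).$$
For large $C_0$, this and (13) imply $\mathcal E\le C\Gamma\rho$ and $\lambda\sqrt{pq}\,\mathcal S\le C\Gamma\rho$. Using $\lambda_0\le\lambda$ and (2),
$$\frac{2\mathcal S\mathcal E}{\alpha m}\le\frac{C\Gamma^2\rho^2}{\alpha m\lambda\sqrt{pq}}\le\frac C\alpha\Big\{\gamma\mu r+\sqrt{\frac dn}\Big(\mu ru+\frac r\alpha\Big)\Big\}\rho^2\le\frac C{C_0}\rho^2\le\frac{\rho^2}2.$$
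Now (12) gives $\rho^2\le8\rho_0^2$, which proves the Frobenius bound.

Finally, $\|\Delta\|_*\le\sqrt{2r}\|\Delta\|_F+4\Lambda/\lambda\le9\sqrt r\rho_0$. The matrix $Z$ has at least $\operatorname{rank}(\hat M)$ singular values equal to 1, so Lemma 3 bounds the rank. ∎

## Appendix 3: Proofs of the lower bounds

**Proof of Theorem 2** (a) It suffices to prove the bound for each of the two terms separately. The first construction adapts that of Koltchinskii et al. (2011). The second uses the two-point contamination argument of Chen, Gao and Ren (2018).

Split the rows into $r$ groups with sizes in $[p/(2r),2p/r]$, and the columns into $r$ groups with sizes in $[q/(2r),2q/r]$. Let $S_1\in\{0,1\}^{p\times r}$ and $S_2\in\{0,1\}^{q\times r}$ be the membership matrices.

For the first term, take no contamination, $\delta^2=\sigma^2pr/(2n)$ and
$$M_A=(bS_1+\delta A)S_2^\top,\qquad A\in\{0,1\}^{p\times r}.$$
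As $b\to\infty$, the column spaces converge to that of $S_1$. So all $M_A$ satisfy Assumption 1 with $\mu=3$ when $b$ is large. If $A$ and $A'$ differ in one entry, their data laws have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$.

Let $M_{\tilde A}$ be a member of the family nearest to $\tilde M$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $A$ has expected Hamming distance at least $pr/4$ from $\tilde A$. That distance is then at least $pr/8$ with probability at least $1/7$. On this event,
$$\|\tilde M-M_A\|_F\ge\tfrac12\|M_{\tilde A}-M_A\|_F\ge\delta\sqrt{pq}/8.$$

For the second term, let $\varepsilon'=\varepsilon r/2$, and compare $S_1S_2^\top$ with $(1+\sigma\varepsilon')S_1S_2^\top$. Set $\varepsilon_{ij}=\varepsilon'$ on their support and $\varepsilon_{ij}=0$ elsewhere. Assumption 2 holds. At each entry of the support, the two Gaussian densities $\phi_0,\phi_1$ have total variation distance at most $\varepsilon'$. So $(1-\varepsilon')\max(\phi_0,\phi_1)$ has mass at most 1. Any probability density above this function is an $\varepsilon'$-contamination of both $\phi_0$ and $\phi_1$. The two matrices can therefore generate the same data law, while their Frobenius distance is at least $\sigma\varepsilon\sqrt{rpq/8}$.

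(b) Let $p_0=\lceil p/(\mu r)\rceil\le2p/(\mu r)$ and $q_0=\lceil q/(\mu r)\rceil\le2q/(\mu r)$. Let $M_0$ consist of $r$ all-ones blocks of size $p_0\times q_0$, on disjoint rows and columns. Every nonzero multiple of $M_0$ satisfies Assumption 1. Assumption 2 allows $\varepsilon_{ij}=1$ on the support of $M_0$. All these multiples can then generate the same data law. ∎

**Proof of Theorem 3** We construct a matrix with smaller loss and smaller nuclear norm than every matrix near $M^*$. Take $M_0$ as above. Put
$$\beta=\frac{2\sqrt{qn}}{r\sqrt{p_0q_0}},\qquad M^*=b\beta M_0,$$
where $b>\eta$ will be large. Let the noise be uniform on $[-\eta,\eta]$ with probability $1/2$, and equal to each of $\pm b$ with probability $1/4$. Assumption 3 holds by Appendix 1.

Let $\zeta_t=\xi_t/b$ if $|\xi_t|=b$, and $\zeta_t=0$ otherwise. Set $A_{ij}=\zeta_t$ if $t$ is the only observation at $(i,j)$, and $A_{ij}=0$ at all other entries. Let $N_1$ count the nonzero entries of $A$, and let $N_0$ count the observations in the support of $M_0$. Then $N_1\le n$, and
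$$\mathbb EN_1=\frac n2\Big(1-\frac1{pq}\Big)^{n-1}\ge0.49n,\qquad\beta\,\mathbb EN_0\le\frac{4n\sqrt{n/p}}{\mu r}\le0.004n.$$
By Markov's inequality, both $N_1\ge n/8$ and $\beta N_0\le n/16$ hold with probability at least $0.41-0.064>1/3$.

We have $|\ell(x)-|x||\le\eta/2$ and $|\xi_t-b\zeta_t|\le\eta$. So, on this event,
$$\sum_t\ell(X_t-bA_{i_tj_t})-\sum_t\ell(\xi_t)\le b(\beta N_0-N_1)+3n\eta\le-\frac{bn}{16}+3n\eta.$$
Also, $\|bA\|_*\le b\sqrt{qn}=\|M^*\|_*-b\sqrt{qn}$.

Moving a Frobenius distance at most $D$ from $M^*$ changes the total loss by at most $nD$ and the nuclear norm by at most $\sqrt qD$. Take $b>16(D+3\eta)$. Then $bA$ has strictly smaller loss and strictly smaller nuclear norm than every matrix within distance $D$ of $M^*$. No such matrix solves (1) or its constrained form. ∎
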